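\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\def\pp{\boldsymbol{p}}
\def\FF{\mathcal{F}}
\def\GG{\mathcal{G}}
\def\NN{\mathcal{N}}
\def\Seq{\mathcal{S}}
\def\RR{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\title{Extremal Bernoulli distributions with unequal margins:\\
a likelihood formula and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the extremal points of the Fr\'echet class $\FF_d(\pp)$ of $d$-dimensional Bernoulli distributions with means $p_1,\ldots,p_d$. Up to an explicit factor and an error $e^{o(d)}$, their number lies between two integrals, over balls of almost equal radius, of the likelihood of the means in a model of Bernoulli convolutions. This holds for means that are bounded away from $0$ and $1$ and regular, a condition that excludes finitely many points on each ray from $(1/2,\ldots,1/2)$. We give two applications. First, for regular means, a randomized algorithm finds all the extremal points with high probability, at an average cost per point that is polynomial in $d$. Second, we find the growth rate of the number of extremal points and their typical largest probabilities. We do so when the means take finitely many fixed values, regular or not, and when they are regular and evenly spread according to a continuous positive density on a closed subinterval of $(0,1)$.
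\end{abstract}

\section{Introduction}

This paper studies the Fr\'echet class $\FF_d(\pp)$ of joint distributions of $(X_1,\ldots,X_d)$, with $X_j\sim\mathrm{Bernoulli}(p_j)$, when $d$ is large and the means may differ. The class is a convex polytope \citep{FS18}. Its extremal points generate all the dependence structures compatible with the margins, and they attain the bounds of any expected value. In credit risk the $p_j$ are default probabilities, and these bounds measure model risk \citep{FLS21}.

\citet{FS22} map the class with equal means into an ideal of points and obtain explicit families of extremal points in every dimension. \citet{FS26} extend this approach to unequal means. Both papers stress that the whole set of extremal points soon gets out of reach: it has $1{,}251{,}069$ elements for $d=6$ and $p_j=2/5$. We ask how large this set is, what most of its elements look like, and whether they can all be produced at a low cost per point.

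Our main contribution is a formula for the number $N(\pp)$ of extremal points. Put $\theta_j=2p_j-1$. Regard $\theta_1,\ldots,\theta_d$ as a sample from the Bernoulli convolution $\sum_iy_i\xi_i$, where the $\xi_i$ are independent random signs, observed with a small normal error. Let $L(b)$ be the likelihood of this sample, integrated over the $\ell_1$ ball of radius $b$ in $\RR^{d+1}$. Theorem~\ref{main} states that
\[
e^{-o(d)}L(1-d^{-1/8})\ \le\ \frac{\sqrt{d!}}{2^{d^2}}\,N(\pp)\ \le\ e^{o(d)}L(1+d^{-1/8})
\]
when the means are bounded away from $0$ and $1$. The lower bound also requires $\pp$ to be \emph{regular} (Definition~\ref{reg}). Regularity allows ties among the means, and it fails only at finitely many points of each ray from the centre of the cube.

The first application is computational. Pivoting methods such as that of \citet{AF92} examine about $2^d$ edges at each extremal point. We show that $8d^2$ random trials at each step are enough. For every regular $\pp\in(0,1)^d$, this finds all the extremal points with probability at least $1-e^{-d^2}$, at a polynomial average cost per point.

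The second application concerns large portfolios. If the means take finitely many fixed values in fixed proportions, as with rating classes, then $N(\pp)=2^{d^2}(d!)^{-1}e^{\gamma d+o(d)}$, and regularity is not needed. If the means are regular and evenly spread according to a continuous positive density on a closed subinterval of $(0,1)$, the exponent of $d!$ becomes $-3/2$. In both cases $\gamma$ is the value of a Kullback--Leibler problem over Bernoulli convolutions, whose solutions give the largest probabilities of almost all the extremal points. For instance, draw the $p_j$ independently and uniformly from $[1/4,3/4]$. Then almost surely $N(\pp)=2^{d^2}(d!)^{-3/2}e^{o(d)}$, and the largest probabilities of a typical extremal point are close to $1/4,1/8,1/16,\ldots$.

The closest earlier result concerns equal means $p\le1/d$. The extremal points are then the minimal balanced collections of cooperative game theory, and \citet{BZ25} and \citet{GGLM26} prove that there are $(1+o(1))2^{d^2-d+1}/d!$ of them. Like these authors, we use a symmetry under changes of sign that goes back to \citet{W62}. Our problem is close to that of the probability that a random simplex contains a given point. This is studied by \citet{KZ20} for Gaussian vertices and, when the point is the origin, by \citet{T23} for distributions that may be discrete.

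Section~\ref{prel} sets up the problem and Section~\ref{mainsec} proves the formula. Section~\ref{algo} presents the algorithm, Section~\ref{port} treats large portfolios, and Section~\ref{conc} states what is left open.

\section{Preliminaries and motivation}\label{prel}

\subsection{Notation}

Let $\pp\in(0,1)^d$, $\theta=(2p_1-1,\ldots,2p_d-1)$ and $n=d+1$. We identify $\{0,1\}^d$ with the set $\{-1,1\}^d$ of \emph{sign vectors}. A probability mass function (pmf) then belongs to $\FF_d(\pp)$ if and only if its mean is $\theta$. Random sign vectors and matrices have independent entries, uniform on $\{-1,1\}$, and so does the sequence $\xi=(\xi_i)$. The letters $c,C$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the spectral norm of a matrix.

For a vector or a pmf $y$, let $y^\downarrow$ be the sequence of the absolute values of its entries in decreasing order, followed by zeros. Let
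\[
\Seq=\Big\{x=(x_1\ge x_2\ge\cdots\ge0):\ |x|:=\sum_ix_i\le1\Big\}.
\]
This set is compact for the distance $\|x-x'\|_\infty$. The \emph{Bernoulli convolution} $\mu_x$ is the law of $\sum_ix_i\xi_i$. It is weakly continuous in $x$, because $\|x-x'\|_2^2\le\|x-x'\|_1\|x-x'\|_\infty$. It has no atoms if infinitely many $x_i$ are positive. It also determines $x$, because its even cumulants are nonzero multiples of the sums $\sum_ix_i^{2k}$.

We write $D(\pi\|\mu)$ for the Kullback--Leibler divergence and $H(\pi)$ for the entropy, or differential entropy, of $\pi$.

\subsection{The convex polytope $\FF_d(\pp)$}

A pmf in $\FF_d(\pp)$ is extremal if and only if the points of its support are affinely independent (see, e.g., \citealp{FS26}). In particular it has at most $n$ atoms.

\begin{definition}\label{reg}
The vector $\pp$ is \emph{regular} if $\|A^{-1}\theta\|_1\ne1$ for every invertible $d\times d$ sign matrix $A$.
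\end{definition}

The regular vectors form an open set of full measure, and each ray from $\theta=0$ contains only finitely many other points. Any $\pp$ such that $1$ is not a rational combination of the $\theta_j$ is regular. Rational vectors with small denominators need not be regular.

To deal with supports of fewer than $n$ points we use the perturbation method of linear programming. Let
\[
\theta(\varepsilon)=(1+\varepsilon)\theta+(\varepsilon^2,\varepsilon^3,\ldots,\varepsilon^{d+1}).
\]
For small $\varepsilon>0$ this point lies on no affine hyperplane spanned by sign vectors, and it stays on the same side of each of them. The extremal pmfs with mean $\theta(\varepsilon)$ therefore have exactly $n$ atoms, and their supports do not depend on $\varepsilon$. We call these supports \emph{bases} and denote their number by $N^*(\pp)$.

\begin{proposition}\label{bases}
Each basis carries exactly one pmf of $\FF_d(\pp)$, which is extremal. Each extremal pmf is carried by some basis.
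\end{proposition}

\begin{proof}
A basis is affinely independent, and letting $\varepsilon\to0$ shows that its convex hull contains $\theta$. This gives the first statement.

Let $f$ be extremal. For small $\varepsilon$ we have $\theta(\varepsilon)=(1-\sqrt\varepsilon)\theta+\sqrt\varepsilon\,\theta'$ with $\theta'\in(-1,1)^d$. Hence some pmf with mean $\theta(\varepsilon)$ has mass at most $\sqrt\varepsilon$ outside the support of $f$, and so does some extremal one. Let $\varepsilon\to0$ along a sequence for which its basis is constant. The limit has mean $\theta$ and is carried by the support of $f$, so it equals $f$.
\end{proof}

\subsection{Results on random signs}

We use three known results, in which all constants are absolute. The first two are in \citet[Theorems 6.2.1, 4.4.5 and 4.6.1]{V18}. The third is a case of the inverse Littlewood--Offord theorem of \citet{NV11}.

\begin{itemize}
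\item[(R1)] If $r\in\RR^n$ is a random sign vector and $Q$ is symmetric with eigenvalues in $[0,1]$, then $P(|r^\top Qr-\tr Q|>t)\le2e^{-ct^2/n}$ for $0\le t\le n$.

\item[(R2)] Let $T$ be a $d\times m$ random sign matrix and let $U\subseteq\RR^d$ be a fixed subspace of dimension $k$. For $t\ge0$, each of the following holds with probability at least $1-2e^{-t^2}$:
\[
\|T\|\le C(\sqrt d+\sqrt m+t);\qquad
\|T^\top v\|_2\ge\big(\sqrt m-C(\sqrt k+t)\big)\|v\|_2\ \text{ for all }v\in U.
\]

\item[(R3)] For $y\in\RR^m$ let $\rho(y)=\max_tP(\sum_iy_i\xi_i=t)$. If $m$ is large and $\rho(y)\ge m^{-4}$, then all but at most $m^{0.9}$ entries of $y$ lie in a set $\{\sum_{l\le r}a_lg_l: a_l\in\mathbb Z,\ |a_l|\le A_l\}$. Here the $g_l$ are real, the $A_l$ are integers, $r\le C$ and $\prod_l(2A_l+1)\le C\rho(y)^{-1}m^{-0.45r}$.
\end{itemize}

\section{Main results}\label{mainsec}

We proceed in two steps. We first express $N(\pp)$ through a random linear system. We then compute the probability that this system has a solution in the $\ell_1$ ball.

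\subsection{Extremal pmfs and random linear systems}

Let $M$ be a $d\times n$ random sign matrix. Let $\GG$ be the event that $M$ has rank $d$ and that $My=\theta$ for some $y$ with $\|y\|_1<1$. On $\GG$ the solutions form a line, which meets the sphere $\|y\|_1=1$ at two points. We call them the \emph{exits}. Let $\NN\subseteq\GG$ be the event that some exit has no zero entry.

The next proposition rules out entries that vanish along the whole line. Its proof follows the treatment of structured kernel vectors in \citet{TV09}.

\begin{proposition}\label{circuit}
Let $d$ be large and let $W\subseteq\RR^d$ be a subspace of codimension $m$ spanned by sign vectors, possibly $W=\{0\}$. Take $m+1$ independent random sign vectors. With probability at least an absolute constant $c>0$, any $m$ of them are linearly independent modulo $W$.
\end{proposition}

\begin{proof}
Choose a set $J$ of $m$ coordinates whose unit vectors form a basis of $\RR^d/W$. Let $m_0$ be a large absolute constant and let $d\ge m_0$. The case $m=0$ is trivial.

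Let $0<m<m_0$. Then $W$ contains a sign vector $v$. Change the sign of one coordinate of $v$ in $J$, or of all of them. Modulo $W$, the resulting $m+1$ vectors are a basis and its sum. So the product of the $m+1$ relevant determinants is a polynomial of degree at most $m(m+1)$ in the random signs that is not zero at every point. Such a polynomial is nonzero with probability at least $2^{-m(m+1)}$.

Now let $m\ge m_0$, and condition on the coordinates outside $J$. Modulo $W$, any $m$ of the vectors form a square matrix $T+F$, where $T$ is a random sign matrix and $F$ is fixed. Let $X$ be this matrix with one row deleted. We claim that, with probability at least $1-2^{-m/2}$, every nonzero $y\in\ker X$ has $\rho(y)<m^{-4}$. The deleted row then lies in the span of the others with probability at most $2^{-m/2}+m^{-4}$. A union bound over $m(m+1)$ cases completes the proof.

To prove the claim, fix $\alpha\in[m^{-4},1]$ and a subspace $Z\subseteq\RR^m$ of dimension $k\le2m^{0.9}$. Then
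\begin{equation}\label{sub}
P\big(\rho(y)\le\alpha\text{ for some }y\in Z\cap\ker X\big)\le m^k\alpha^{m-1-k}=e^{o(m)}\alpha^m .
\end{equation}
Indeed, some $k$ rows of $X$ already cut $Z\cap\ker X$ out of $Z$. Fix $k$ rows, condition on them, and select a vector $y$ with $\rho(y)\le\alpha$ in the subspace they cut out. Each other row is orthogonal to $y$ with probability at most $\alpha$, which gives \eqref{sub}.

The nonzero vectors with at most $m^{0.9}$ nonzero entries have $\rho\le1/2$ and lie in $e^{o(m)}$ coordinate subspaces. By \eqref{sub} they contribute at most $2^{-m+o(m)}$.

Any other $y$ with $\rho(y)\ge m^{-4}$ has $\alpha/2<\rho(y)\le\alpha$ for one of $O(\log m)$ dyadic values $\alpha\geq m^{-4}$, and (R3) holds with $r\ge1$. Thus $y$ lies in the span of $r$ integer vectors, which list the coefficients $a_l$ of its entries, and of at most $m^{0.9}$ unit vectors. There are at most $e^{o(m)}(C\alpha^{-1}m^{-0.45})^m$ such spans. By \eqref{sub} they contribute at most $C^mm^{-0.45m}$, and the claim follows.
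\end{proof}

\begin{theorem}\label{reduction}
For every $\pp\in(0,1)^d$,
\begin{equation}\label{count}
\frac{2^{d^2}}{2\,n!}\,P(\NN)\ \le\ N(\pp)\ \le\ N^*(\pp)\ \le\ \frac{2^{d^2}}{n!}\,P(\GG).
\end{equation}
For $F\subseteq\Seq$, the number of extremal pmfs $f$ with $f^\downarrow\in F$ is at most
\begin{equation}\label{local}
\frac{2^{d^2}}{n!}\,P\big(My=\theta\text{ for some }y\text{ with }y^\downarrow\in F\big).
\end{equation}
If $\pp$ is regular and $d$ is large, then $P(\NN)\ge cP(\GG)/n$, with $c$ an absolute constant.
\end{theorem}

\begin{proof}
Let $M\in\NN$, let $y$ be an exit with no zero entry, and let $s$ be its vector of signs. The columns $s_iM_i$, with probabilities $|y_i|$, have mean $\theta$. An affine relation among them would give a nonzero $u\in\ker M$ with $s^\top u=0$. Then $\|y+tu\|_1\ge s^\top(y+tu)=1$ for all $t$, which contradicts $M\in\GG$. So we obtain an extremal pmf with $n$ atoms. Each such pmf comes from at most $2^nn!$ of the $2^{dn}$ matrices. This gives the first inequality, and the second is Proposition~\ref{bases}.

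There are $2^nn!\,N^*(\pp)$ pairs $(M,s)$ such that the columns $s_iM_i$ form a basis. For such a pair $M$ has rank $d$, and the line $My=\theta(\varepsilon)$ contains a point of the sphere with no zero entry and with signs $s$. Its direction $u$ has $s^\top u\ne0$, by affine independence. So the line enters the open ball and meets the sphere exactly twice. Hence each $M$ occurs in at most two pairs.

Moreover, the norm $\|z\|_M=\min\{\|y\|_1:My=z\}$ satisfies
\[
(1+\varepsilon)\|\theta\|_M\le\|\theta(\varepsilon)\|_M+O(\varepsilon^2)<1+O(\varepsilon^2).
\]
Therefore $M\in\GG$, and the third inequality follows. To get \eqref{local}, apply the same count to the bases whose pmf has $f^\downarrow\in F$.

Now let $\pp$ be regular. On $\GG$, the minimum of $\|y\|_1$ along the line is attained at a point where a nonconstant entry vanishes. Deleting the corresponding column leaves an invertible matrix. By symmetry, with probability at least $P(\GG)/n$ the first $d$ columns form an invertible matrix $A$ with $\|A^{-1}\theta\|_1<1$.

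For $S\subseteq\{1,\ldots,d\}$, let $\mathcal A_S$ be the event that the columns in $S$ are linearly independent and that $\theta$ is a combination of them with nonzero coefficients, of $\ell_1$ norm less than $1$. We have just shown that $\sum_SP(\mathcal A_S)\ge P(\GG)/n$. Let $\mathcal C_S\subseteq\mathcal A_S$ be the event that, in addition, the other columns have the property of Proposition~\ref{circuit} modulo the span of those in $S$. Then $P(\mathcal C_S)\ge cP(\mathcal A_S)$. The events $\mathcal C_S$ are disjoint, because on $\mathcal C_S$ the matrix $A$ is invertible and $S$ is the support of $A^{-1}\theta$.

On $\mathcal C_S$ the direction of the line has no zero entry outside $S$, so no entry vanishes along the whole line. If an exit had $y_i=0$, deleting column $i$ would leave an invertible matrix $A'$ with $\|A'^{-1}\theta\|_1=1$. Regularity excludes this. Hence $\mathcal C_S\subseteq\NN$, and the last statement follows.
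\end{proof}

\subsection{The likelihood formula}

Let $h=d^{-3/4}$ and $\eta=d^{-1/8}$. Let $\varphi_h$ denote the density of $N(0,h^2I)$, in dimension $1$ or $d$. For $y\in\RR^n$ and $b>0$ define
\[
g_y(t)=E\,\varphi_h\Big(t-\sum_{i=1}^ny_i\xi_i\Big),\qquad
L(b)=\int_{\|y\|_1\le b}\ \prod_{j=1}^dg_y(\theta_j)\,dy .
\]
The rows of $M$ are independent, so
\begin{equation}\label{factor}
\prod_jg_y(\theta_j)=E\,\varphi_h(My-\theta).
\end{equation}

\begin{theorem}\label{main}
Fix $\delta\in(0,1/2)$. Uniformly over regular $\pp\in[\delta,1-\delta]^d$,
\[
e^{-o(d)}\,\frac{2^{d^2}}{\sqrt{d!}}\,L(1-\eta)\ \le\ N(\pp)\ \le\ e^{o(d)}\,\frac{2^{d^2}}{\sqrt{d!}}\,L(1+\eta).
\]
The upper bound also holds if $\pp$ is not regular.
\end{theorem}

The proof is in the spirit of the Kac--Rice formula and needs three propositions. Since $P(\GG)$ can be as small as $d^{-d/2}$, up to exponential factors, the Jacobian must be controlled outside a much smaller event. We expose the rows one at a time, as in \citet{TV06}.

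\begin{proposition}\label{typical}
Outside an event of probability at most $e^{-cd^{5/4}}$, the following hold:
\begin{enumerate}
\item $\det(MM^\top+h^2I)\ge d!\,e^{-o(d)}$;
\item at most $Cd/\log d$ eigenvalues of $MM^\top$ are smaller than $d^{0.9}$;
\item $\det(MM^\top+d^{0.8}I)\le d!\,e^{o(d)}$.
\end{enumerate}
We call such matrices typical.
\end{proposition}

\begin{proof}
Let $r_j$ be row $j$ of $M$, and let $M_{<j}$ consist of the previous rows. For $a>0$, Schur complements give
\[
\det(MM^\top+aI)=\prod_{j=1}^d(a+r_j^\top Q_jr_j),\qquad Q_j=a(aI+M_{<j}^\top M_{<j})^{-1}.
\]
Each factor lies in $[a,a+n]$. Also $\tr Q_j=n-j+1+\sum_\sigma a/(a+\sigma)$, where $\sigma$ runs over the eigenvalues of $M_{<j}M_{<j}^\top$.

Call $j$ bad if $|r_j^\top Q_jr_j-\tr Q_j|>d^{3/4}$ for $a=h^2$ or for $a=d^{0.8}$. By (R1), this has probability at most $4e^{-c\sqrt d}$ given the previous rows. So the probability of more than $d^{3/4}$ bad indices is at most $2^d(4e^{-c\sqrt d})^{d^{3/4}}$, which is of the required size. Assume there are no more than $d^{3/4}$.

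For $a=h^2$, each factor that is not bad is at least $n-j+1-d^{3/4}$. This proves 1.

Suppose $k$ eigenvalues are smaller than $d^{0.9}$. From $t\le e^t$ and $\tr MM^\top=dn$ we get
\[
\det(MM^\top+h^2I)\le d^d(2d^{-0.1})^ke^{n+1}.
\]
Comparing with 1 gives 2.

For $a=d^{0.8}$, statement 2 and eigenvalue interlacing give $\tr Q_j\le n-j+1+Cd/\log d+d^{0.9}$. Each factor that is not bad is then at most $n-j+1+o(d)$. This proves 3.
\end{proof}

\begin{proposition}\label{upper}
Let $R\subseteq\RR^n$, and let $R^\eta$ be its $\eta$-neighbourhood in the $\ell_1$ norm. Uniformly in $R$ and $\theta$,
\[
P(My=\theta\text{ for some }y\in R)\le e^{o(d)}\sqrt{d!}\int_{R^\eta}\prod_jg_y(\theta_j)\,dy+e^{-cd^{5/4}}.
\]
\end{proposition}

\begin{proof}
Let $a=d^{0.8}$. For typical $M$,
\[
\int_{\RR^n}\varphi_h(Mu)\,e^{-a\|u\|_2^2/2h^2}du
=\Big(\frac{2\pi h^2}{a\det(MM^\top+aI)}\Big)^{1/2}\ge\frac{e^{-o(d)}}{\sqrt{d!}} .
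\]
The integrand is proportional to a centred normal density with covariance at most $(h^2/a)I$. Under this density $E\|u\|_1\le nh/\sqrt a=o(\eta)$. So at least half of the integral comes from $\|u\|_1<\eta$. If $My=\theta$ has a solution in $R$, it follows that
\[
\int_{R^\eta}\varphi_h(My-\theta)\,dy\ge e^{-o(d)}/\sqrt{d!}.
\]
Take expectations and use \eqref{factor}.
\end{proof}

\begin{proposition}\label{test}
Fix $x\in\Seq$ with finitely many nonzero entries, $0<a'<a$ and $0<b<1-|x|-a$. Uniformly in $\theta$,
\[
L(1-\eta)\ge e^{-o(d)}\,\frac{(2b)^d}{d!}\prod_{j=1}^d\frac{\mu_x([\theta_j-a',\theta_j+a'])}{2a}.
\]
\end{proposition}

\begin{proof}
Restrict the integral to the vectors $y$ made of three blocks:
\begin{itemize}
\item entries within $d^{-2}$ of the nonzero entries of $x$;
\item entries within $d^{-2}$ of $a2^{-i}$, for $i=1,\ldots,\lceil\log_2d\rceil$;
\item a remaining vector $z$ with $\|z\|_1\le b$ and $\|z\|_2\le d^{-1/4}$.
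\end{itemize}
For large $d$ these vectors have $\|y\|_1\le1-\eta$. The average of $\|z\|_2^2$ over the $\ell_1$ ball is $O(1/d)$, so they fill a volume of at least $e^{-o(d)}(2b)^d/d!$.

The series $\sum_{i\ge1}a2^{-i}\xi_i$ is uniform on $[-a,a]$. Hence $\sum_iy_i\xi_i$ can be coupled to lie within $2/d$ of a sum $X+U+V$ of independent variables. Here $X\sim\mu_x$, $U$ is uniform on $[-a,a]$, and $V$ is centred with variance at most $d^{-1/2}$. Therefore
\[
g_y(t)\ge E\,\varphi_h(|t-X-U-V|+2/d).
\]
If $|t-X|\le a'$ and $|V|\le(a-a')/2$, the expectation over $U$ is at least $(1-o(1))/2a$, because $2/d=o(h)$. The condition on $V$ holds with probability $1-o(1)$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Proposition~\ref{test}, with $x=0$ and $a'=1-2\delta$, gives $L(1-\eta)\ge d^{-2d}$ for large $d$. The term $e^{-cd^{5/4}}$ is thus negligible, and the upper bound follows from \eqref{count} and Proposition~\ref{upper}.

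For the lower bound, let $\Lambda(M)=\int_{\|y\|_1\le1-\eta}\varphi_h(My-\theta)\,dy$. Then $\Lambda(M)\le h^{-d}$ and $E\,\Lambda(M)=L(1-\eta)$. Let $\mathcal B$ be the event that $M$ is typical and that
\begin{equation}\label{approx}
\|My-\theta\|_2\le d^{-1/4}\log d\quad\text{for some $y$ with }\|y\|_1\le1-\eta .
\end{equation}
The complement of $\mathcal B$ contributes at most $h^{-d}(e^{-cd^{5/4}}+e^{-d\log^2d/2})=o(d^{-2d})$ to $E\,\Lambda(M)$. For typical $M$,
\[
\Lambda(M)\le e^{1/2}\int_{\RR^n}\varphi_h(My-\theta)\,e^{-\|y\|_2^2/2}dy
\le\Big(\frac{2\pi e}{\det(MM^\top+h^2I)}\Big)^{1/2}\le\frac{e^{o(d)}}{\sqrt{d!}} .
\]
Consequently $P(\mathcal B)\ge e^{-o(d)}\sqrt{d!}\,L(1-\eta)$.

We now turn the approximate solution \eqref{approx} into an exact one. Fix $M\in\mathcal B$. Let $U$ be the span of the eigenvectors of $MM^\top$ with eigenvalue smaller than $d^{0.9}$. Let $T$ be an independent $d\times m$ random sign matrix, with $m=\lceil C_1d/\log d\rceil$ and $C_1$ a large constant. By (R2), with probability at least $1/2$ we have $\|T\|\le C\sqrt d$ and $\|T^\top v\|_2\ge\frac12\sqrt m\,\|v\|_2$ for all $v\in U$.

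In that case, for any $w\in\RR^d$ there is $z$ with $\|z\|_2\le2\|w\|_2/\sqrt m$ and $w-Tz\in U^\perp$. The vector $w-Tz$ has norm at most $C\sqrt{\log d}\,\|w\|_2$, and it equals $Mu$ for some $u$ with $\|u\|_2\le d^{-0.45}\|w-Tz\|_2$. Thus
\[
w=Mu+Tz,\qquad \|u\|_1+\|z\|_1\le Cd^{0.05}\sqrt{\log d}\,\|w\|_2 .
\]
In particular the matrix $(M\ T)$ has rank $d$. For $w=\theta-My$, with $y$ as in \eqref{approx}, the correction has norm $o(\eta)$. So $\theta$ is a combination of the columns of $(M\ T)$ with $\ell_1$ norm less than $1$.

Some combination of minimal norm uses linearly independent columns. These can be completed to $n$ columns of rank $d$, which form a matrix in $\GG$. By a union bound,
\[
\tfrac12P(\mathcal B)\le\binom{n+m}{m}P(\GG)=e^{o(d)}P(\GG).
\]
Theorem~\ref{reduction} now gives the lower bound.
\end{proof}

\begin{corollary}\label{range}
Fix $\delta\in(0,1/2)$. Uniformly over regular $\pp\in[\delta,1-\delta]^d$,
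\[
e^{-o(d)}\,\frac{2^{d^2}}{(d!)^{3/2}}\Big(\frac{2\delta}{1-2\delta}\Big)^d\ \le\ N(\pp)\ \le\ \frac{2^{d^2}}{(d+1)!}.
\]
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{count}. For the lower bound use Theorem~\ref{main} and Proposition~\ref{test}, with $x=0$ and $a'=1-2\delta$. Then let $a\downarrow1-2\delta$ and $b\uparrow2\delta$.
\end{proof}

Examples~\ref{exequal} and~\ref{exunif} show that both bounds are attained up to a factor $e^{o(d)}$.

\section{An algorithm to find all the extremal pmfs}\label{algo}

Let $d\ge3$. The pmfs with mean $\theta(\varepsilon)$ form a simple polytope of dimension $q=2^d-n$, whose vertices are the bases. The edges at a basis $B$ correspond to the $q$ sign vectors $v\notin B$.

To follow an edge, write $v$ as an affine combination $\sum_{b\in B}c_b\,b$. Then replace by $v$ the point $b$ that minimizes $\lambda_b/c_b$ among those with $c_b>0$, where $\lambda_b$ is the probability of $b$. The $\lambda_b$ are polynomials in $\varepsilon$ of degree at most $n$, and they are compared lexicographically. This \emph{pivot} takes $O(d^3)$ arithmetic operations and comparisons.

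The algorithm has the following steps.
\begin{enumerate}
\item Put in a queue the support of the upper Fr\'echet bound with mean $\theta(\varepsilon)$, which is a basis.
\item Take a basis $B$ from the queue. Output the pmf of $\FF_d(\pp)$ that it carries, unless this has already been output.
\item Draw $8d^2$ independent random sign vectors. Pivot from $B$ on each of them that is not in $B$, and add to the queue the bases not seen before.
\item Return to step 2 until the queue is empty.
\end{enumerate}

\begin{theorem}\label{listing}
Let $d\ge3$ and $\pp\in(0,1)^d$. The algorithm outputs only extremal pmfs, and it outputs all of them with probability at least $1-e^{-d^2}$. It uses $d^{O(1)}N^*(\pp)$ arithmetic operations and comparisons. If $\pp$ is regular, this is $d^{O(1)}N(\pp)$. If every extremal pmf has $d+1$ atoms, there are $d^{O(1)}$ operations between consecutive outputs.
\end{theorem}

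\begin{proof}
The outputs are extremal by Proposition~\ref{bases}. Each basis is processed at most once, and looking up a support in a binary search tree takes $d^{O(1)}$ operations. For regular $\pp$, Theorem~\ref{reduction} gives $N^*(\pp)\le Cn\,N(\pp)$. If every extremal pmf has $d+1$ atoms, each basis gives a new output. This proves the statements on the cost.

For completeness of the list we adapt the sampling argument of \citet{K99}. The graph of a polytope of dimension $q$ is $q$-connected \citep{B61}. Ours is also $q$-regular, so its minimum cut has $q$ edges. In a graph with $N^*$ vertices and minimum cut $q$, at most $(N^*)^{2k}$ cuts have $kq$ edges or fewer, for each integer $k\ge1$ \citep{KS96}.

Imagine that the draws are made in advance for every basis. If some basis is missed, there is a proper subset $\mathcal W$ of the bases, containing the initial one, that no drawn edge leaves. If $e(\mathcal W)$ edges of the graph leave $\mathcal W$, this has probability at most
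\[
\exp(-8d^2e(\mathcal W)/2^d)\le\exp(-4d^2e(\mathcal W)/q).
\]
Group the cuts according to $kq\le e(\mathcal W)<(k+1)q$. Since $N^*\le2^{d^2}$, the probability of failure is at most
\[
\sum_{k\ge1}(N^*)^{2k+2}e^{-4kd^2}\le\sum_{k\ge1}(16e^{-4})^{kd^2}\le e^{-d^2}.\qedhere
\]
\end{proof}

The algorithm stores the bases it has visited, so its memory grows with the length of the list.

\section{Extremal pmfs of large portfolios}\label{port}

We now let $d\to\infty$ while the empirical distribution of $\theta_1,\ldots,\theta_d$ tends to a law $\pi$. We look for the growth rate of $N(\pp)$ and for the ranked probabilities $f^\downarrow$ of a typical extremal pmf.

\begin{definition}
The extremal pmfs \emph{concentrate} on $\mathcal M\subseteq\Seq$ if, for every $\epsilon>0$, the proportion of extremal pmfs $f$ with $f^\downarrow$ at distance at least $\epsilon$ from $\mathcal M$ is exponentially small in $d$.
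\end{definition}

For $x\in\Seq$ let
\[
R(x,\epsilon)=\{y\in\RR^n:\ \|y\|_1\le1,\ \|y^\downarrow-x\|_\infty<\epsilon\},
\]
and let $P_{x,\epsilon}$ be the probability that $My=\theta$ has a solution in $R(x,\epsilon)$. By \eqref{local}, at most $2^{d^2}P_{x,\epsilon}/n!$ extremal pmfs have $f^\downarrow$ within $\epsilon$ of $x$.

\subsection{Rating classes}

\begin{theorem}\label{rating}
Let $\pi$ be a law with finite support $\Theta\subset(-1,1)$. Assume that all the $\theta_j$ belong to $\Theta$ and that their empirical distribution tends to $\pi$. Let
\[
\Psi(x)=\sum_{t\in\Theta}\pi(\{t\})\log\mu_x(\{t\})=-H(\pi)-D(\pi\|\mu_x).
\]
Then $\Psi$ attains a finite maximum $\gamma$ on $\{x\in\Seq:|x|<1\}$, and the extremal pmfs concentrate on the set of its maximizers there. Whether or not $\pp$ is regular,
\[
N(\pp)=\frac{2^{d^2}}{d!}\,e^{\gamma d+o(d)},
\]
and the same formula holds for $N^*(\pp)$.
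\end{theorem}

\begin{proof}
Define $\gamma$ as a supremum for now. Let $t_1<\cdots<t_r$ be the absolute values of the points of $\Theta$. Each $\pm t_l$ is a signed sum of the $r$ numbers $(t_1+t_r)/2$ and $(t_{i+1}-t_i)/2$, $i<r$, whose total is $t_r<1$. Hence
\begin{equation}\label{generic}
-r\log2\le\gamma\le0 .
\end{equation}

\emph{Lower bound.} Let $|x|<1$ and $\Psi(x)>-\infty$. Then $x$ has a finite number $k$ of nonzero entries, and we regard it as a vector in $\RR^k$. Let $E=\{s\in\{-1,1\}^k:s^\top x\in\Theta\}$.

We may assume that $E$ spans $\RR^k$. Otherwise take $v\ne0$ orthogonal to $E$ with $\sum_iv_i\le0$, and move $x$ along $v$ until an entry vanishes. This reduces $k$ without increasing $|x|$ or decreasing $\Psi(x)$.

Write $M=(V\ T)$, where $V$ has $k$ columns. The event $Vx=\theta$ has probability $e^{\Psi(x)d+o(d)}$. Given this event, with probability $1-o(1)$ every $s\in E$ occurs at least $cd$ times as a row of $V$. The eigenvalues of $V^\top V$ are then at least $c'd$. Here $c$ and $c'$ depend on $x$ and $\pi$.

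Fix such a $V$. With probability bounded away from zero, the columns of $T$ have the property of Proposition~\ref{circuit} modulo the span of $V$, and all the entries of $V^\top T$ are at most $d^{2/3}$ in absolute value. The second requirement follows from Hoeffding's inequality. Then $M\in\GG$, and $\ker M$ is spanned by a vector $(u,z)$ in which $z$ has no zero entry. From $V^\top Vu=-V^\top Tz$ we get $\|u\|_\infty\le Cd^{-1/3}\|z\|_1$.

An exit has the form $(x+tu,tz)$, with $t\ne0$ and $\|tz\|_1\le1$. For large $d$ it therefore has no zero entry. So $P(\NN)\ge e^{\Psi(x)d-o(d)}$, and \eqref{count} gives the lower bound.

\emph{A local upper bound.} We show that, for every $x\in\Seq$,
\begin{equation}\label{locrating}
\lim_{\epsilon\to0}\limsup_{d\to\infty}\frac1d\log P_{x,\epsilon}\le\Psi(x).
\end{equation}
Choose $k$ with $\sum_{i>k}x_i\le\epsilon$. For $y\in R(x,\epsilon)$, let $\bar x\in\RR^n$ have entries $x_1,\ldots,x_k$, placed at the positions and with the signs of the $k$ largest entries of $y$ in absolute value. There are at most $(2n)^k$ possible vectors $\bar x$, and $\|y-\bar x\|_2\le3\sqrt\epsilon$.

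For a large constant $K$, (R2) gives $\|M\|\le K\sqrt d$ except with probability $e^{-cK^2d}$. If also $My=\theta$, all but $9K^2\sqrt\epsilon\,d$ rows satisfy $|(M\bar x)_j-\theta_j|\le\epsilon^{1/4}$. For fixed $\bar x$ these conditions are independent, and the $j$-th has probability at most $\mu_x([\theta_j-2\epsilon^{1/4},\theta_j+2\epsilon^{1/4}])$. Sum over $\bar x$ and over the set of exceptional rows. Letting $d\to\infty$, then $\epsilon\to0$, then $K\to\infty$ gives \eqref{locrating}.

\emph{Points with $|x|=1$.} If $x$ has infinitely many nonzero entries, then $\Psi(x)=-\infty$. Otherwise let $k$ be their number and let $\epsilon<x_k$. For $y\in R(x,\epsilon)$, the support of $\bar x$ is contained in that of $y$, and $\|y-\bar x\|_1\le2k\epsilon$. The numbers $(M\bar x)_j-\theta_j$ belong to a finite set that does not depend on $d$. So, for small $\epsilon$, the equation $My=\theta$ forces $M\bar x=\theta$. This has two consequences:
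\begin{enumerate}
\item[(a)] by affine independence, an extremal pmf with $f^\downarrow$ within $\epsilon$ of $x$ has $f^\downarrow=x$, and there are at most $2^{dk}$ such pmfs;
\item[(b)] $R(x,\epsilon)$ contains no solution of norm less than $1$ that uses linearly independent columns.
\end{enumerate}

\emph{Conclusion.} On $\GG$ there is always a solution of norm less than $1$ that uses linearly independent columns. Cover $\Seq$ by finitely many of the neighbourhoods given by \eqref{locrating} and (b). We obtain $P(\GG)\le e^{\gamma d+o(d)}$, and \eqref{count} gives the upper bound for $N(\pp)$ and $N^*(\pp)$.

Finally, let $F\subseteq\Seq$ be closed and contain no $x$ with $|x|<1$ and $\Psi(x)=\gamma$. A finite cover of $F$, together with \eqref{locrating} and (a), shows that the proportion of extremal pmfs with $f^\downarrow\in F$ is exponentially small. This proves concentration. It also shows that $F\ne\Seq$, so the supremum is attained.
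\end{proof}

In particular, for rating classes the algorithm of Section~\ref{algo} uses on average $e^{o(d)}$ operations per extremal pmf, even when $\pp$ is not regular.

\begin{example}\label{exequal}
Let all the means equal $p$. If $p=1/2$, then $\gamma=0$, attained at $x=0$. If $p\ne1/2$, the symmetry of $\mu_x$ gives $\gamma=-\log2$, attained only at $x=(|2p-1|,0,\ldots)$. Thus $\FF_d(2/5)$ has $2^{d^2-d+o(d)}/d!$ extremal pmfs. Almost all of them have one atom of mass close to $1/5$ and no other large atom.
\end{example}

\begin{example}\label{exres}
Let $\Theta$ consist of $r$ rationally independent numbers. If $\Psi(x)>-\infty$, then $x$ has $r$ rationally independent entries, so the atoms of $\mu_x$ have mass at most $2^{-r}$. By \eqref{generic}, $e^\gamma=2^{-r}$.

Arithmetic relations can increase this rate. Let three quarters of the means equal $2/5$ and the others $1/5$, so that $\Theta=\{-1/5,-3/5\}$. By symmetry $\mu_x(\Theta)\le1/2$, and the best possible masses are $3/8$ and $1/8$. They are attained only at $x=(1/5,1/5,1/5,0,\ldots)$. Hence $e^\gamma=3^{3/4}/8\approx0.285$, compared with $1/4$ for two rationally independent values. Almost all the extremal pmfs have three atoms of mass close to $1/5$.
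\end{example}

\subsection{Continuously distributed means}

Let $J\subset(-1,1)$ be a closed interval, and let $\pi$ be a law on $J$ with a continuous positive density $w$. We say that the $\theta_j$ are \emph{evenly spread} according to $\pi$ if they belong to $J$ and
\begin{equation}\label{spread}
\frac1d\,\#\{j:\theta_j\in I\}=\pi(I)+o(h),
\end{equation}
uniformly over the intervals $I$ of length at most $h=d^{-3/4}$. This holds for equally spaced quantiles of $\pi$. By Bernstein's inequality, it also holds almost surely for an independent sample from $\pi$. Such a sample is almost surely regular.

\begin{theorem}\label{cont}
Assume that $\pp$ is regular and that the $\theta_j$ are evenly spread according to $\pi$ as above. Let
\[
\Phi(x)=\log\big(2(1-|x|)\big)-H(\pi)-D(\pi\|\mu_x).
\]
Then $\Phi$ attains a finite maximum $\gamma$ on $\Seq$, the extremal pmfs concentrate on the set of its maximizers, and
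\[
N(\pp)=\frac{2^{d^2}}{(d!)^{3/2}}\,e^{\gamma d+o(d)}.
\]
\end{theorem}

\begin{proof}
The functions $|x|$ and $D(\pi\|\mu_x)$ are lower semicontinuous, so $\Phi$ attains its maximum. The maximum is finite, because $x_i=a2^{-i}$ gives the uniform law on $[-a,a]$, and $J\subseteq[-a,a]$ for some $a<1$.

\emph{Lower bound.} Let $x$ be a maximizer, and let $\psi$ be the density of the absolutely continuous part of $\mu_x$. Since $D(\pi\|\mu_x)$ is finite, $\log\psi$ is integrable on $J$ and
\[
\int\log\psi\,d\pi=-H(\pi)-D(\pi\|\mu_x).
\]
For small $\epsilon$, truncate $x$ so that the omitted entries sum to at most $\epsilon^2$. Apply Proposition~\ref{test} with $a=\epsilon$, $a'=\epsilon-\epsilon^2$ and $b=1-|x|-2\epsilon$. The $j$-th factor is at least $\psi_\epsilon(\theta_j)$, where
\[
\psi_\epsilon(t)=\frac1{2\epsilon}\int_{J_t}\psi,\qquad J_t=\{s\in J:|s-t|\le\epsilon-2\epsilon^2\}.
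\]
This function is continuous and positive on $J$, so $\frac1d\sum_j\log\psi_\epsilon(\theta_j)\to\int\log\psi_\epsilon\,d\pi$.

By Jensen's inequality, $\log\psi_\epsilon(t)$ is at least $\log(\mathrm{length}(J_t)/2\epsilon)$ plus the average of $\log\psi$ over $J_t$. As $\epsilon\to0$ this lower bound tends to $\log\psi$ in $L^1(J)$. Hence $L(1-\eta)\ge e^{\gamma d-o(d)}/d!$, and Theorem~\ref{main} gives the lower bound.

\emph{Upper bound and concentration.} By \eqref{local} and the compactness of $\Seq$, it is enough to show that, for every $x\in\Seq$,
\begin{equation}\label{loccont}
\lim_{\epsilon\to0}\limsup_{d\to\infty}\frac1d\log\big(\sqrt{d!}\,P_{x,\epsilon}\big)\le\Phi(x).
\end{equation}
We apply Proposition~\ref{upper} to $R=R(x,\epsilon)$, and bound the volume of $R^\eta$ and the integrand separately.

Fix $b>1-|x|$ and choose $k$ with $x_1+\cdots+x_k>1-b$. Let $\epsilon$ be small and $d$ large. If we remove from $y\in R^\eta$ its $k$ largest entries in absolute value, the rest has $\ell_1$ norm at most $b$. So the volume of $R^\eta$ is at most $e^{o(d)}(2b)^d/d!$.

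Partition $J$ into finitely many intervals $I$, cutting at points that are not atoms of $\mu_x$. Let $w_I=\sup_Iw$. The function $\varphi_h$ is a mixture of indicators of intervals, so \eqref{spread} gives, uniformly in $t$,
\[
\frac1d\sum_{j:\theta_j\in I}\varphi_h(\theta_j-t)=\int_I\varphi_h(s-t)\,w(s)\,ds+o(1).
\]
Average over $t=\sum_iy_i\xi_i$. Uniformly in $y$, we obtain
\[
\frac1d\sum_{j:\theta_j\in I}g_y(\theta_j)\le w_I\int_Ig_y+o(1).
\]
For $y\in R^\eta$ and large $d$ we have $\|y^\downarrow-x\|_2^2\le3\epsilon$. So, as $d\to\infty$ and then $\epsilon\to0$, the upper limit of $\sup_{y\in R^\eta}\int_Ig_y$ is at most $\mu_x(I)$. Apply the inequality of arithmetic and geometric means within each $I$. The same upper limit of $\sup_{y\in R^\eta}\frac1d\sum_j\log g_y(\theta_j)$ is then at most
\[
\sum_I\pi(I)\log w_I-\sum_I\pi(I)\log\frac{\pi(I)}{\mu_x(I)} .
\]
Along nested partitions with vanishing mesh, this tends to $-H(\pi)-D(\pi\|\mu_x)$. Letting $b\downarrow1-|x|$ proves \eqref{loccont}.
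\end{proof}

\begin{example}\label{exunif}
Draw the $p_j$ independently and uniformly from $[\delta,1-\delta]$. Then $\pi$ is uniform on $[-a,a]$, with $a=1-2\delta$, and $H(\pi)=\log2a$. A finite divergence requires $|x|\ge a$, so $\Phi(x)\le\log((1-a)/a)$. Equality holds only if $\mu_x=\pi$, that is, for $x_i=a2^{-i}$. Almost surely,
\[
N(\pp)=\frac{2^{d^2}}{(d!)^{3/2}}\Big(\frac{2\delta}{1-2\delta}\Big)^de^{o(d)},
\]
and the largest probabilities of almost all the extremal pmfs are close to $a/2,a/4,a/8,\ldots$. By Corollary~\ref{range}, no regular vector in $[\delta,1-\delta]^d$ has fewer extremal pmfs, up to a factor $e^{o(d)}$.
\end{example}

\section{Conclusion}\label{conc}

For regular means bounded away from $0$ and $1$, the number of extremal points of $\FF_d(\pp)$ measures how well the means are fitted by a Bernoulli convolution. For the two kinds of portfolio in Section~\ref{port}, the weights of the optimal convolutions are the largest probabilities of almost all the extremal points. For regular means, all the extremal points can be listed with high probability at a polynomial average cost per point.

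Three questions remain open. First, apart from rating classes, we have not proved the lower bound of Theorem~\ref{main} without regularity. The obstacle is that both exits may have a zero entry, and our proof does not rule this out for, say, equally spaced rational means. Second, the likelihood formula does not cover default probabilities that tend to zero as the portfolio grows. Third, we do not know whether a nearly uniform extremal point can be sampled in polynomial time for general means.

\begin{thebibliography}{99}

\bibitem[Avis and Fukuda(1992)]{AF92}
Avis, D. and Fukuda, K. (1992). A pivoting algorithm for convex hulls and vertex enumeration of arrangements and polyhedra. \emph{Discrete \& Computational Geometry}, 8:295--313.

\bibitem[Balinski(1961)]{B61}
Balinski, M.~L. (1961). On the graph structure of convex polyhedra in $n$-space. \emph{Pacific Journal of Mathematics}, 11:431--434.

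\bibitem[Bludov and Zuev(2025)]{BZ25}
Bludov, M.~V. and Zuev, N.~K. (2025). Enumerating minimal balanced collections. arXiv:2511.19323, revised version.

\bibitem[Fontana et~al.(2021)]{FLS21}
Fontana, R., Luciano, E., and Semeraro, P. (2021). Model risk in credit risk. \emph{Mathematical Finance}, 31:176--202.

\bibitem[Fontana and Semeraro(2018)]{FS18}
Fontana, R. and Semeraro, P. (2018). Representation of multivariate Bernoulli distributions with a given set of specified moments. \emph{Journal of Multivariate Analysis}, 168:290--303.

\bibitem[Fontana and Semeraro(2022)]{FS22}
Fontana, R. and Semeraro, P. (2022). High dimensional Bernoulli distributions: algebraic representation and applications. arXiv preprint, May 2022.

\bibitem[Fontana and Semeraro(2026)]{FS26}
Fontana, R. and Semeraro, P. (2026). Fr\'echet classes of high-dimensional Bernoulli distributions. arXiv:2612.11479.

\bibitem[Garc\'ia-Segador et~al.(2026)]{GGLM26}
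Garc\'ia-Segador, P., Grabisch, M., Laplace Mermoud, D., and Miranda, P. (2026). On the closest balanced game. arXiv:2601.15318.

\bibitem[Kabluchko and Zaporozhets(2020)]{KZ20}
Kabluchko, Z. and Zaporozhets, D. (2020). Absorption probabilities for Gaussian polytopes and regular spherical simplices. \emph{Advances in Applied Probability}, 52:588--616.

\bibitem[Karger(1999)]{K99}
Karger, D.~R. (1999). Random sampling in cut, flow, and network design problems. \emph{Mathematics of Operations Research}, 24:383--413.

\bibitem[Karger and Stein(1996)]{KS96}
Karger, D.~R. and Stein, C. (1996). A new approach to the minimum cut problem. \emph{Journal of the ACM}, 43:601--640.

\bibitem[Nguyen and Vu(2011)]{NV11}
Nguyen, H. and Vu, V. (2011). Optimal inverse Littlewood--Offord theorems. \emph{Advances in Mathematics}, 226:5298--5319.

\bibitem[Tao and Vu(2006)]{TV06}
Tao, T. and Vu, V. (2006). On random $\pm1$ matrices: singularity and determinant. \emph{Random Structures \& Algorithms}, 28:1--23.

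\bibitem[Tao and Vu(2009)]{TV09}
Tao, T. and Vu, V. (2009). Inverse Littlewood--Offord theorems and the condition number of random discrete matrices. \emph{Annals of Mathematics}, 169:595--632.

\bibitem[Tikhomirov(2023)]{T23}
Tikhomirov, K. (2023). On the probability that convex hull of random points contains the origin. arXiv:2304.13133.

\bibitem[Vershynin(2018)]{V18}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wendel(1962)]{W62}
Wendel, J.~G. (1962). A problem in geometric probability. \emph{Mathematica Scandinavica}, 11:109--111.

\end{thebibliography}

\end{document}
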